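# On the limits of adaptive mixture proposals within Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tjelmeland and Eidsvik (2002) use local optimisations to build a mixture of t-densities, which serves as a Metropolis-Hastings proposal. They report that the method breaks down for the posterior of a normal mixture with many components, and suspect that t-densities can no longer approximate that posterior. We prove an asymptotic form of this explanation and determine how much a better adaptation rule could gain.

We use their model and parameterisation with fixed hyper-parameters and $N\to\infty$ standard normal observations. The number of components $K\ge 8$ is fixed, and $24K+1$ is not a square. The chains considered have state-independent mixture proposals, adapted independently of the state. For an explicit integer $J\approx\sqrt{6K}$, one fixed t-density gives convergence after about $N^{(J-1)/4}$ iterations, and no scheme with $N^{o(1)}$ mixture terms improves this exponent. With $N^{3Ka/4}$ terms, $0\le a\le1$, the best exponent is $J(1-a)^2/4$, up to an additive error of at most 10. Hence a rule that adds two terms per iteration needs $N^{\sqrt{3K/8}-O(1)}$ iterations, even if it knows the posterior.

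**Key words:** adaptation, lower bound, Metropolis-Hastings, mixture proposal, mode jumping proposals, overfitted mixture

## 1 Introduction

A common way to obtain global moves in Markov chain Monte Carlo is to propose from a mixture of t-densities fitted to the target, following Gelman and Rubin (1992). Tjelmeland and Eidsvik (2002), hereafter TE, let the mixture grow during the run. An optimiser locates a region where the current mixture is too small, and a new term is placed there.

The convergence theorem in TE makes no claim that adaptation helps, and their closing remarks describe a case where it does not. For the normal mixture model of Richardson and Green (1997), acceptance rates collapse as the number of components $K$ grows. TE attribute this to near degeneracy of the posterior. The fault could also lie with the optimiser or the updating rule, or the runs could be too short. We give a setting in which no change of optimiser or updating rule removes it.

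The obstruction is geometric. With surplus components, the posterior lies in a thin tube around a manifold of codimension about $\sqrt{6K}$, and the manifold is curved in almost all directions. A density with convex level sets either covers very little of the tube or puts most of its mass outside it. By quantifying this we obtain the trade-off between the number of mixture terms and the number of iterations.

For a fixed independent proposal, convergence rates are given by Mengersen and Tweedie (1996), Wang (2022) and Deligiannidis et al. (2026). Holden et al. (2009) show that successful adaptation accelerates convergence. These results are expressed through the ratio of target to proposal, and do not say how small adaptation can make that ratio. The lower bounds for adaptive chains in Schmidler and Woodard (2011) and Brown and Rosenthal (2024) come from modes that are hard to find and from mismatched tails. In our setting the adaptation may know the whole target. Ma et al. (2024) bound the number of terms needed to approximate a normal location mixture, with the kernel held fixed. Here each term may have any convex shape.

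The posterior of an overfitted mixture is described by Rousseau and Mengersen (2011) under a strong identifiability condition. For normal components with unknown variances, strong identifiability fails because of the heat equation (Ho and Nguyen, 2016). We therefore prove the description that we need. It involves a volume calculation of the kind made in singular learning theory (Watanabe, 2009; Aoyagi, 2010).

Section 2 defines the chains, and Section 3 gives the model and the theorem. Section 4 states two geometric propositions, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Adaptive chains with mixture proposals

### 2.1 The class of chains

Let $\pi$ be a positive density on $\Re^n$, and let $q_0,q_1,\dots$ be finitely many proposal densities that do not depend on the current state $x$. An update of the TE type draws indices $(f,b)$ from a distribution $p(f,b|x)$, draws $y$ from $q_f$, and accepts $y$ with probability

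$$\min\left\{1,\frac{\pi(y)\,q_b(x)\,p(b,f|y)}{\pi(x)\,q_f(y)\,p(f,b|x)}\right\}.\tag{1}$$

A density $q$ is *quasi-concave* if all the sets $\{q>h\}$ are convex. All t-densities and all log-concave densities are quasi-concave.

We call $x_0,\dots,x_T$ an *$M$-term chain* if there is a random adaptation history $\Theta$, independent of $x_0$, such that, conditionally on $\Theta$:

1. the sequence is a Markov chain, and each step is an update of the form (1);
2. all proposal densities used in the $T$ steps are mixtures drawn from one list of $M$ quasi-concave densities.

The list may depend arbitrarily on $\Theta$ and $\pi$. So may the mixture weights and the probabilities $p(f,b|x)$, which may also change at each step. The adaptive algorithm in Section 4.2 of TE, started from one t-density, is a $(2T+1)$-term chain, since an iteration involves at most two optimisations.

We measure convergence by the total variation distance from a typical starting point,

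$$D(T)=\int\pi(x)\sup_B\left|\mathrm P(x_T\in B\mid x_0=x)-\pi(B)\right|\mathrm dx .$$

A lower bound on $D(T)$ is also a lower bound for the worst starting point.

We do not use Theorem 1(b) of TE, but note that its statement needs a correction. Let $q_0=q_1=\pi$, and at each step let a fair coin select a fixed half-space or its complement. Put $p(0,0|x)=1$ on the selected set and $p(0,1|x)=1$ elsewhere. Their constants are then $\beta^*=1$ and $\kappa^*=1/2$, yet by (1) the chain never crosses the boundary. The infimum over $x$ in $\kappa^*$ should be taken inside the expectation. Their own algorithm satisfies the corrected condition.

### 2.2 Two elementary bounds

**Lemma 1**

*(a) For an $M$-term chain with $x_0\sim\pi$, the probability of accepting any proposal in $T$ steps is at most*
$$\kappa(M,T)=\sup_g\int\min\{\pi,Tg\},$$
*where $g$ ranges over mixtures of $M$ quasi-concave densities. Hence $D(T)\ge1-\kappa(M,T)$.*

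*(b) If $\pi\le Wg$ on a set of $\pi$-probability at least $1-\varepsilon$, the independence sampler with proposal $g$ has $D(T)\le2\varepsilon+e^{-(1-\varepsilon)T/W}$.*

*Proof.* (a) Condition on $\Theta$. By (1), the probability of accepting from $x$ at step $i$ is at most $g_i(x)/\pi(x)$, where
$$g_i(x)=\sum_b q_b(x)\sum_f\int\pi(y)p(b,f|y)\,\mathrm dy .$$
This is a mixture of densities from the list. The first acceptance must take place from $x_0$, so the probability that there is one is at most $\min\{1,\sum_i g_i(x_0)/\pi(x_0)\}$. Integrate over $x_0$ and $\Theta$. The bound on $D(T)$ follows because $\pi$ has no atoms.

(b) From each point of the given set the acceptance probability is at least $(1-\varepsilon)/W$. Two copies driven by the same proposals and uniform variables meet as soon as the copy with the larger initial value of $\pi/g$ accepts (Roberts and Rosenthal, 2011). Start the copies independently from $\pi$. ∎

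## 3 Normal mixtures with surplus components

### 3.1 The model

As in Section 5.2 of TE, observations $y_1,\dots,y_N$ are modelled as independent draws from $\sum_{k=1}^Kw_k\mathrm N(\mu_k,\sigma_k^2)$. The weights have a Dirichlet$(1,\dots,1)$ prior. The means have independent, identical normal priors, restricted to $\mu_1<\dots<\mu_K$. Given a gamma distributed $\beta$, the $\sigma_k^{-2}$ are independent $\Gamma(2,\beta)$ variables. The proofs also apply if this prior is placed on the $\sigma_k^2$. The hyper-parameters are arbitrary but fixed.

The target $\pi$ is the posterior density of the vector used by TE, $x=(v,m,\tau,\ln\beta)\in\Re^{3K}$, where
$$v_k=\ln(w_k/w_K)\ \ (k<K),\qquad m_1=\mu_1,\quad m_k=\ln(\mu_k-\mu_{k-1})\ \ (k>1),\qquad\tau_k=\ln\sigma_k^2 .$$

Throughout, the observations are in fact independent $\mathrm N(0,1)$ variables, $K\ge8$ is fixed, and $J$ is an integer with
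$$J(J-1)<6K<J(J+1).\tag{2}$$
Such a $J$ exists unless $24K+1$ is a perfect square. It satisfies $|J-\sqrt{6K}|<1$ and $7\le J\le K-1$.

### 3.2 Convergence times

Below, $M$ and $T$ are deterministic functions of $N$, the chains may depend on the data, and limits are in probability as $N\to\infty$.

**Theorem 1** *Under the assumptions of Section 3.1, we have the following.*

*(a) If $M=N^{o(1)}$ and $T\le N^t$ with $t<(J-1)/4$, then $D(T)\to1$ for all $M$-term chains. If $T/N^{(J-1)/4}\to\infty$, there is an independence sampler with a single t-density for which $D(T)\to0$.*

*(b) Let $0\le a<1-19/J$ and $M\le N^{3Ka/4}$. If $T\le N^t$ with*
$$t<\frac J4\left(1-a-\frac{19}J\right)^2,$$
*then $D(T)\to1$ for all $M$-term chains.*

*(c) Let $0<a\le1$. If $T\ge N^t$ with $t>\frac J4(1-a)^2$, there is an independence sampler with a mixture of at most $N^{3Ka/4}$ t-densities for which $D(T)\to0$.*

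*(d) There is an independence sampler, based on a nonlinear transformation of a t-variable, for which $D(T)\to0$ whenever $T\to\infty$.*

In both lower bounds we prove that $\kappa(M,T)\to0$. Thus, with probability tending to one, a chain started in equilibrium rejects all of its first $T$ proposals.

Parts (a) to (c) determine the best exponent of $T$ to within 10, uniformly in $K$ and $a$. For large $K$ the attainable pairs are therefore bounded, to leading order, by the parabola
$$\frac{\ln T}{\ln N}=\sqrt{\frac{3K}8}\left(1-\frac4{3K}\,\frac{\ln M}{\ln N}\right)^2,\qquad M\le N^{3K/4}.$$

The exponent of $M$ must be of order $K$ to change the leading term, whereas the exponent of $T$ is only of order $\sqrt K$. A chain that acquires two terms per iteration cannot collect enough of them. Precisely, suppose that $M\le2T+1$ and $1\le T\le N^{(J-1)/4-11}$. Since $3K/(2J)>(J-1)/4$, part (b) applies with $a=2/J$ and gives $D(T)\to1$. So no optimiser or updating rule for the TE scheme lowers the exponent of one fixed t-density by more than 11, however large $K$ is.

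Taking $T=1$ in (b) gives the approximation statement suggested by TE. The equilibrium acceptance rate tends to zero unless the mixture has $N^{3K/4-O(\sqrt K)}$ terms.

## 4 Geometry of the posterior

From now on $|E|$ denotes the Lebesgue measure of a set $E$, and $c$ and $C$ denote positive constants that do not depend on $N$.

### 4.1 Concentration on a tube

Define the heat polynomials $H_j$ by $e^{\mu\xi+s\xi^2/2}=\sum_jH_j(\mu,s)\xi^j/j!$. Then $\mathrm{He}_j=H_j(\cdot,-1)$ is the Hermite polynomial, and its mean under $\mathrm N(\mu,1+s)$ is $H_j(\mu,s)$. We have
$$H_j(\rho\mu,\rho^2s)=\rho^jH_j(\mu,s),\qquad\partial_\mu H_j=jH_{j-1},\qquad2\partial_sH_j=\partial_\mu^2H_j .$$
Put
$$r=N^{-1/(2J)},\qquad\eta_j=r^{J-j},\qquad V=\prod_{j=1}^{J-1}\eta_j=N^{-(J-1)/4}.$$

Replace $m_1$ by $m_1/r$, the other $m_k$ by $m_k-\ln r$, and $\tau_k$ by $\tau_k/r^2$. This change is affine, so it preserves t-densities, quasi-concavity and $D(T)$. We keep the names $x$ and $\pi$ for the rescaled vector and its density. In the new coordinates, set $u_k=e^{v_k}$ for $k<K$, $u_K=1$, and
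$$z_k=\left(\frac{\mu_k}r,\frac{\sigma_k^2-1}{r^2}\right)=\left(m_1+\sum_{i=2}^ke^{m_i},\ \frac{e^{r^2\tau_k}-1}{r^2}\right),\qquad F_j^r(x)=\sum_{k=1}^Ku_kH_j(z_k).$$
These functions are analytic in $(r,x)$, including at $r=0$. Write $F^r=(F_1^r,\dots,F^r_{J-1})$ and define
$$\mathcal M=\{x:F^0(x)=0\},\qquad S_A=\{x:|F_j^r(x)|\le A\eta_j\text{ for }1\le j<J\}.$$

Let $x'$ be $x$ with $v_1,\dots,v_{J-1}$ removed, and let $\Delta^r(x')=\det[H_j(z_k)]_{1\le j,k<J}$. Since $F^r$ is linear in $u$, the map $x\mapsto(F^r(x),x')$ is injective where $\Delta^r\ne0$, with Jacobian $\Delta^r\prod_{k<J}u_k$. Hence, on a compact set $Y$ where $\Delta^0\neq0$, and for small $r$,
$$\left|\{x\in Y:|F_j^r(x)|\le h_j\text{ for all }j<J\}\right|\le C\prod_{j<J}h_j .\tag{3}$$

**Proposition 1** *Let $\mathcal N$ be a null set of values of $x'$ that contains $\{\Delta^0=0\}$, and let $\varepsilon>0$. There are $A<\infty$ and a compact set $\mathcal C\subset\{x\in\mathcal M:x'\notin\mathcal N\}$ such that, for every neighbourhood $U$ of $\mathcal C$ and all large $N$,*
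$$\pi\left(\{x\in U\cap S_A:\pi(x)\le A/V\}\right)\ge1-\varepsilon$$
*with probability at least $1-\varepsilon$.*

### 4.2 Convex sets and the tube

The next result is the source of the lower bounds. Its constants do not depend on $E$ or $\omega$.

**Proposition 2** *There is a null set $\mathcal N\supset\{\Delta^0=0\}$ such that each $x\in\mathcal M$ with $x'\notin\mathcal N$ is the centre of a ball $U$ with the following properties, for every $A$ and all large $N$.*

*(a) For some $\alpha>0$, every convex $E\subset U$ satisfies $|E\cap S_A|\le C|E|^\alpha V$.*

*(b) Suppose that $3K>7J$, and let $d\in\{1,\dots,J-2\}$ and $0<\omega\le 1$. For every convex $E\subset U$ with $|E|\le\omega$ there is a set $X$ such that*
$$|X|\le C\,r^{d(3K-7J)}/\omega,\qquad|(E\cap S_A)\setminus X|\le C\,\omega\,r^{(J-d-2)^2/2}.$$

Part (b) says that, apart from a small exceptional set, only a small fraction of $E$ lies in the tube. It rests on a rank bound for all linear combinations of the Hessians of the constraints, in the spirit of Birch (1962). Appendix A proves Proposition 2 and Theorem 1, and Appendix B proves Proposition 1.

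## 5 Closing remarks

In this example the loss comes from the shape of the mixture terms, and more accurate optimisation cannot recover it. Part (d) shows that independent proposals work well once some of the weights are replaced by Hermite moments as coordinates. The proposals in (a), (c) and (d) are centred using the true distribution, so they show what is attainable and are not finished algorithms.

The theorem is asymptotic in $N$ and treats one true component. It gives no numerical bound for the acidity data analysed by TE. The constant 19 has not been optimised, and part (b) is empty for $J\le19$. Part (a) is sharp for every admissible $K$, and gives the exponent $3/2$ when $K=8$.

The lower bounds on $D(T)$ do not cover chains that also make random walk moves. The bound on the equilibrium acceptance rate of the mixture proposals does still apply to such chains.

## Appendix A

### A.1 Curvature at generic points

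**Lemma 2** *There is a null set $\mathcal N\supset\{\Delta^0=0\}$ such that, at each $x\in\mathcal M$ with $x'\notin\mathcal N$:*

*(i) no neighbourhood of $x$ in $\mathcal M$ lies in a hyperplane;*

*(ii) for every $(\lambda_2,\dots,\lambda_{J-1})\ne0$, the Hessian of $\sum_{j=2}^{J-1}\lambda_jF_j^0$ has rank at least $3K-6J$.*

*Proof.* Throughout, $r=0$.

(i) The maximal minors of the $(J-1)\times K$ matrix $[H_j(z_k)]$ are non-zero polynomials, because the $H_j$ are linearly independent. Include their zeros in $\mathcal N$.

On the kernel of this matrix, the coordinates $u_1,\dots,u_K$ are pairwise linearly independent linear forms. Otherwise the row space would contain a non-zero vector with at least $K-2\ge J-1$ zero entries, and a maximal minor would vanish.

Suppose that an affine function vanishes on $\mathcal M$ near $x$. Let $\alpha_k$ be its coefficient of $v_k$, and put $\alpha_K=-\sum_{k<K}\alpha_k$. With $z$ and $\beta$ fixed, $\sum_k\alpha_k\ln u_k$ is constant on an open subset of the kernel. Along a generic line with parameter $\xi$, its derivative is $\sum_k\alpha_k/(\xi-\xi_k)$ with distinct $\xi_k$. Hence all $\alpha_k$ vanish. The coordinates $(m,\tau,\ln\beta)$ vary freely on $\mathcal M$ near $x$, so the affine function is zero.

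(ii) Let $P=\sum_{j=2}^{J-1}\lambda_jH_j$. Then $2P_s=P_{\mu\mu}\not\equiv0$, so $P_\mu$ is not constant and $P$ has some degree $e\ge1$ in $s$. If its leading term in $s$ is $p(\mu)s^e$, then $PP_{ss}-P_s^2$ has leading term $-e\,p(\mu)^2s^{2e-2}$, and is not identically zero. For $J\le k<K$ put
$$B_k=(PP_{ss}-P_s^2)(z_k),\qquad G_k=\sum_{i=k}^Ku_iP_\mu(z_i).$$

For fixed $\lambda$, the equation $B_k=0$ is a proper algebraic condition on $z_k$. So is $G_k=0$, given the positive weights and $z_{k+1},\dots,z_K$. Imposing either equation for $J-2$ indices therefore defines a semi-algebraic set of codimension at least $J-2$. The unit vectors $\lambda$ form a set of dimension $J-3$, so the union of these sets over $\lambda$ has positive codimension. It is a condition on $x'$ only, and we include it in $\mathcal N$. Then, for every $\lambda\neq0$, at most $J-3$ of the $B_k$ and at most $J-3$ of the $G_k$ vanish.

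Restrict the Hessian of $\sum_ku_kP(z_k)$ to increments $(\dot v_k,\dot m_k,\dot\tau_k)$ with $J\le k<K$. Change variables to $\dot\mu_k=\sum_{i=J}^ke^{m_i}\dot m_i$, with $\dot\mu_{J-1}=0$. The quadratic form becomes
$$\sum_{k=J}^{K-1}Q_k(\dot v_k,\dot\mu_k,\dot\tau_k)+\sum_{k=J}^{K-1}e^{-m_k}G_k(\dot\mu_k-\dot\mu_{k-1})^2,$$
where $Q_k$ is a quadratic form whose $(\dot v_k,\dot\tau_k)$ block has determinant $u_k^2B_k$.

Consider a vector in the kernel of the corresponding matrix. If $B_k\ne0$, the rows for $\dot v_k$ and $\dot\tau_k$ determine these two entries from $\dot\mu_k$. If $G_{k+1}\ne0$, the row for $\dot\mu_k$ determines $\dot\mu_{k+1}$ from the entries with index at most $k$. The kernel thus has dimension at most $1+3(J-3)$, and the rank is at least $3(K-J)-3J$. ∎

### A.2 Proof of Proposition 2

Let $x^*$ be a point as in Lemma 2, and put $n=3K$. We may assume that $|E|>0$. We use John's theorem: a convex body in $\Re^n$ contains an ellipsoid and is contained in its $n$-fold concentric enlargement.

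(a) Near $x^*$ use the coordinates $(F^r,x')$. Consider the compact family of affine functions $l$ of $x$ with unit gradient and $|l(x^*)|\le1$. At $r=0$ and $F^r=0$, each $l$ is an analytic function of $x'$, and it is not identically zero by Lemma 2(i). So some directional derivative, of some order $k\ge0$, is non-zero at the point corresponding to $x^*$.

By continuity and a finite cover of the family, there are $k_0\ge1$, $c>0$ and a product of coordinate balls about $x^*$ with the following property. For each $l$, some derivative of order $k\le k_0$ in a fixed $x'$-direction has modulus at least $c$ on the whole product, for all small $r$. Take $U$ so small that it lies in this product for all small $r$.

If $|f^{(k)}|\ge c$ on an interval and $k\ge1$, then $\{|f|\le h\}$ has measure at most $C_k(h/c)^{1/k}$ (see Carbery et al., 1999). If $k=0$, this set is empty for $h<c$. Fubini's theorem now gives
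$$|\{|l|\le h\}\cap U\cap S_A|\le Ch^{1/k_0}V .$$
By John's theorem, $E$ lies in a slab $\{|l|\le C|E|^{1/n}\}$. This proves (a).

(b) Take $U$ of radius at most $1/n$. By John's theorem, after lengthening axes if necessary,
$$E\subset\{\bar x+\Sigma y:|y|\le1\},$$
where $\Sigma$ is positive definite, $\|\Sigma\|\le1$ and $\omega\le\det\Sigma\le C\omega$. Put $\delta=r^d$ and $F=(F^r_2,\dots,F^r_{J-d})$, which has $I=J-d-1$ entries. Define
$$X=\{x\in U:|\Sigma\nabla(\lambda\cdot F)(x)|\le\delta\text{ for some unit vector }\lambda\}.$$

We first bound $|X|$. Choose a $\delta$-net of at most $C\delta^{-J}$ unit vectors. Each point of $X$ satisfies $|\Sigma\nabla(\lambda\cdot F)|\le C\delta$ for some $\lambda$ in the net.

Put $R=3K-6J$. By Lemma 2(ii) and compactness, the Hessian of $\lambda\cdot F$ at $x^*$ and $r=0$ has $R$ eigenvalues of modulus at least $2c$, with $c$ independent of $\lambda$. Let $W_\lambda$ be the span of corresponding eigenvectors. If $U$ and $r$ are small, the Hessian on $U$ differs from this matrix by at most $c$ in norm, for every unit $\lambda$. So on each slice $U\cap(x+W_\lambda)$, the projection of $\nabla(\lambda\cdot F)$ onto $W_\lambda$ multiplies distances by at least $c$.

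On the set in question, this map takes values in the projection of the ellipsoid $\{\xi:|\Sigma\xi|\le C\delta\}$. That projection has $R$-dimensional volume at most $C\delta^R/\det\Sigma$, because all eigenvalues of $\Sigma^{-1}$ are at least one. Integrating over slices and summing over the net gives $|X|\le C\delta^{R-J}/\omega$, which is the first claim.

On $E\setminus X$, all singular values of the derivative of $F$ with respect to $y$ exceed $\delta$. By the Cauchy-Binet formula, some $I\times I$ minor has modulus at least $c\delta^I$. Split $E\setminus X$ according to this minor, and fix the other $n-I$ coordinates of $y$.

We now use a theorem of Khovanskii (1991). For $I$ polynomial equations in $I$ real unknowns and in finitely many exponentials of affine functions of them, the number of non-degenerate solutions is bounded in terms of $I$, the degrees and the number of exponentials only. The system $F=\text{constant}$ has this form. So $F$ has bounded multiplicity on each piece, uniformly in $r$, $\bar x$ and $\Sigma$. The change of variables formula gives
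$$|(E\cap S_A)\setminus X|\le C\det\Sigma\prod_{j=2}^{J-d}\frac{\eta_j}\delta\le C\omega\,r^{(J-d-2)(J-d-1)/2},$$
which implies the second claim. ∎

### A.3 Proof of Theorem 1

Fix $\varepsilon>0$. Take $\mathcal N$ from Proposition 2, and then $A$ and $\mathcal C$ from Proposition 1. We work on the event in Proposition 1, and let $\varepsilon\to0$ at the end.

*Lower bounds.* Cover $\mathcal C$ by finitely many balls $U$ from Proposition 2. For every density $g$,
$$\int\min\{\pi,Tg\}\le\varepsilon+\sum_U\int_{U\cap S_A}\min\{A/V,Tg\}.$$
Fix one ball. Suppose that for every quasi-concave density $q$ there is a set $X_q$ such that
$$|X_q|\le\epsilon_1,\qquad\int_{(U\cap S_A)\setminus X_q}q\le\epsilon_2 .$$
For a mixture of $M$ such densities, bound the integrand by $A/V$ on the union of the sets $X_q$ and by $Tg$ elsewhere. The contribution of the ball is then at most
$$AM\epsilon_1/V+T\epsilon_2 .\tag{4}$$
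By Lemma 1(a), it suffices to make (4) tend to zero. Note that $|\{q>h\}|\le1/h$, and that $|U\cap S_A|\le CV$.

For part (a), take $X_q=\{q>h\}\cap U\cap S_A$. Proposition 2(a) allows $\epsilon_1=Ch^{-\alpha}V$, and we may take $\epsilon_2=ChV$. With $h=N^{t'}$ and $0<t'<(J-1)/4-t$, both terms of (4) tend to zero.

For part (b), take $d=\lceil Ja\rceil+16$, so that $d<Ja+17<J-2$. By (2), $7Jd/(3K)<14d/(J-1)<14$. Hence
$$d(3K-7J)>3K(d-14)\ge3K(Ja+2),\tag{5}$$
and in particular $3K>7J$.

Put $\omega_0=r^{d(3K-7J)/2}$, and let $i_0=O(\ln N)$ be the least integer with $2^{-i_0}\le\omega_0$. Let $E_i=\{q>2^i\}\cap U$. For $0\le i<i_0$, apply Proposition 2(b) to $E_i$ with $\omega=2^{-i}$, and call the exceptional set $X_i$. Put $X_q=E_{i_0}\cup\bigcup_{i<i_0}X_i$. Then
$$|X_q|\le\omega_0+C\omega_0^2\sum_{i<i_0}2^i\le C\omega_0 .$$
On $U\setminus E_{i_0}$ we have $q\le1+\sum_{i<i_0}2^{i+1}1_{E_i}$. We may therefore take
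$$\epsilon_1=C\omega_0,\qquad\epsilon_2=CV+C(\ln N)\,r^{(J-d-2)^2/2}.$$

Now $M\le r^{-3KJa/2}$ and $1/V\le r^{-3K}$, so the first term of (4) tends to zero by (5). The second does too, because $T\le r^{-2Jt}$ and
$$2Jt<\tfrac12(J-Ja-19)^2\le\tfrac12(J-d-2)^2<\tfrac12J(J-1).$$

*Upper bounds.* Let $U$ be a bounded neighbourhood of $\mathcal C$ with $\Delta^0\ne0$ on its closure. In each case we bound $g$ from below on $U\cap S_A$ and apply Lemma 1(b).

For part (a), let $g$ be a standard t-density in the rescaled coordinates. Then $g\ge c$ on $U$, so we may take $W=C/V$.

For part (c), choose $a'\in(0,a)$ with $t>J(1-a')^2/4$. Divide $\Re^{3K}$ into cubes of side $h=N^{-a'/4}$, so that $h^2=r^{Ja'}$. For large $N$, at most $N^{3Ka/4}$ cubes meet $U$. In each cube take the convex hull of its intersection with $U\cap S_A$, and discard hulls of volume zero.

By Taylor's theorem, $|F_j^r|\le A\eta_j+Ch^2$ on each hull. The hulls have disjoint interiors, so by (3) their total volume is at most $C\prod_j\max\{\eta_j,h^2\}$. By John's theorem, each hull $E$ admits a t-density that is at least $c/|E|$ on $E$. Mix these densities with weights proportional to $|E|$. We may then take
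$$W=C\prod_{j=1}^{J-1}\max\{1,h^2/\eta_j\}=Cr^{-\sum_{i=1}^{J-1}(i-Ja')_+}\le CN^{J(1-a')^2/4}.$$
This mixture depends on $\varepsilon$. Letting $\varepsilon$ decrease sufficiently slowly with $N$ gives a single sequence with $D(T)\to0$.

For part (d), draw $(\xi,x')\in\Re^{3K}$ from a standard t-distribution, and solve the linear equations $F_j^r=\eta_j\xi_j$ for $u_1,\dots,u_{J-1}$. If there is a unique solution and it is positive, propose the resulting $x$. Otherwise propose from a fixed t-density. By the Jacobian in Section 4.1, $g\ge c/V$ on $U\cap S_A$, so $W$ is bounded. ∎

## Appendix B

### B.1 An integral of heat polynomials

For $z=(\mu,s)$ put $\langle z\rangle=\max\{|\mu|,|s|^{1/2}\}$. For $\lambda\in\Re^J$ put $P_\lambda=\sum_{j=1}^J\lambda_jH_j$.

The integral below is an analogue of the singular integral in Tarry's problem (Arkhipov et al., 2004). The counting of scales in the proof follows the idea of quantitative stratification (Cheeger et al., 2015).

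**Lemma 3** *With $\gamma=1/(5K)$,*
$$\int_{\{\lambda\in\Re^J:\,|\lambda_J|\le1\}}\left[\int_{\Re^2}\frac{(1+\langle z\rangle)^\gamma}{1+|P_\lambda(z)|}\,\mathrm dz\right]^K\mathrm d\lambda<\infty .$$

*Proof.* The recurrence $H_{j+1}=\mu H_j+jsH_{j-1}$ shows that consecutive heat polynomials have no common zero except possibly the origin.

Fix $P=P_\lambda\neq0$. By the generating function, $P(z+\cdot)=\sum_{i=0}^Jb_i(z)H_i$, where the map $\lambda\mapsto(b_1,\dots,b_J)$ is triangular with unit diagonal and $b_J=\lambda_J$. A *box of size $\rho$* is a rectangle with sides $\rho$ in $\mu$ and $\rho^2$ in $s$. Write $\|P\|_B=\sup_B|P|$. By scaling and equivalence of norms, $\|P\|_B$ is comparable to $\max_i|b_i(z)|\rho^i$, uniformly in $z\in B$.

Fix an integer $L$ with $L^\gamma\ge9$. Each box splits into $L^3$ children of size $\rho/L$. For a small constant $\vartheta>0$, call a box $B$ of size $\rho$

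- *good* if $|P|+\rho|P_\mu|\ge\vartheta\|P\|_B$ throughout $B$;
- *pure* if, for some $z\in B$, one of the terms $|b_i(z)|\rho^i$ is at least $1/\vartheta$ times each of the others.

In a pure box, $P(z+\cdot)$ is, after rescaling, within $C\vartheta$ of one $H_i$. Also, $|H_i|+|\partial_\mu H_i|$ is bounded below on $\{1/L\le\langle\cdot\rangle\le1\}$. If $\vartheta$ is small in terms of $L$ and $J$, all children of a pure box are therefore good, except possibly a child containing $z$ and its eight neighbours.

A nested sequence of boxes has a common point $z$. Two non-zero terms $|b_i(z)|\rho^i$ are within a factor $1/\vartheta$ of each other at only boundedly many of the scales. So the sequence contains at most $C_1$ impure boxes, with $C_1$ independent of $P$.

Start from a box of size $\rho_0$ and subdivide, stopping at good boxes. At depth $h$, at most $L^{3C_1}9^h$ boxes remain to be subdivided. The final boxes thus cover the initial box up to a null set, and at most $C(\rho_0/\rho)^\gamma$ of them have size $\rho$.

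On a good box, $|B\cap\{|P|\le y\}|\le C\rho^3y/\|P\|_B$. This is trivial for $y\ge\vartheta\|P\|_B/2$. For smaller $y$, the set meets each line of constant $s$ in boundedly many intervals, on which $\rho|P_\mu|\ge\vartheta\|P\|_B/2$. Since $K>J$, we can fix $p<1$ with $pK>J$. We obtain
$$\int_B(1+|P|)^{-1}\le C\rho^3(1+\|P\|_B)^{-p}.$$

Each shell $\{\rho_0\le\langle z\rangle\le2\rho_0\}$, with $\rho_0$ an integer power of 2, consists of 28 boxes of size $\rho_0$. Let $B$ range over these boxes and all their descendants, and put $\Lambda=(\rho_0/\rho)\max\{\rho_0,1/\rho_0\}$. The sum of $\Lambda^{-c}$ over the pairs $(\rho_0,\rho)$ is finite for every $c>0$. So the inner integral in the lemma is at most $C\sup_B\Lambda^{2\gamma}\rho^3(1+\|P\|_B)^{-p}$, and the whole expression is at most
$$C\sum_B\Lambda^{2\gamma K}\rho^{3K}\int_{|\lambda_J|\le1}(1+\|P_\lambda\|_B)^{-pK}\,\mathrm d\lambda .\tag{6}$$

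Fix $z\in B$ and $y\ge1$. If $\|P_\lambda\|_B\le y$, then $|b_i|\le Cy\rho^{-i}$ for all $i$. Since $P_\lambda(0)=0$, we also have $|\sum_{i\ge1}b_iH_i(-z)|=|b_0|\le y$. For $i=4$ or $i=5$, $|H_i(-z)|\ge c\rho_0^i$. Given the other coefficients, this $b_i$ is confined to an interval of length $Cy\rho_0^{-i}$. Therefore
$$\left|\{\lambda:|\lambda_J|\le1,\ \|P_\lambda\|_B\le y\}\right|\le Cy^J\rho^{-J(J-1)/2}\min\{1,\rho^{-J}\}(\rho/\rho_0)^4 .$$
As $pK>J$, the integral in (6) obeys the same bound with $y=1$.

By (2), $\rho^{3K-J(J-1)/2}\min\{1,\rho^{-J}\}\le\min\{\rho,1/\rho\}$. There are $28(\rho_0/\rho)^3$ boxes for each pair $(\rho_0,\rho)$, and $(\rho/\rho_0)\min\{\rho,1/\rho\}\le\Lambda^{-1/2}$. Thus (6) is at most $C\sum_{(\rho_0,\rho)}\Lambda^{2/5-1/2}$, which is finite. ∎

We record a consequence for the weights. Let
$$\Psi_k(z_1,\dots,z_k)=\int_{|\lambda_j|\le1/\eta_j,\ j\le J}\ \prod_{i=1}^k(1+|P_\lambda(z_i)|)^{-1}\,\mathrm d\lambda .$$
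For fixed $z$, $A\ge1$ and uniform Dirichlet weights,
$$\mathrm P\Big(w_i\le Ar^J\text{ for }i>k;\ \Big|\sum_{i\le k}w_iH_j(z_i)\Big|\le A\eta_j\text{ for }1\le j\le J\Big)\le C(Ar^J)^{K-k}A^JV\Psi_k .\tag{7}$$

To see this, write $w_i=E_i/\sum_lE_l$ with independent standard exponential $E_i$. The event $\sum_lE_l\le1$ is independent of $w$, and on it the same inequalities hold with $E_i$ in place of $w_i$. Now apply Esseen's (1966) inequality,
$$\mathrm P(|Y_j|\le h_j\text{ for all }j)\le C\prod_jh_j\int_{|\lambda_j|\le1/h_j}|\mathrm Ee^{\mathrm i\lambda\cdot Y}|\,\mathrm d\lambda ,$$
to $Y_j=\sum_{i\le k}E_iH_j(z_i)$. Its characteristic function is $\prod_{i\le k}(1-\mathrm iP_\lambda(z_i))^{-1}$, which gives (7).

Since $\eta_J=1$, Lemma 3 shows that $\Psi_K\le\Psi$ for a function $\Psi$ that does not depend on $N$ and satisfies the first bound below. Hölder's inequality gives the second.
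$$\int\Psi\prod_{i}(1+\langle z_i\rangle)^\gamma\,\mathrm dz<\infty,\qquad\int\Psi_k\,\mathrm dz\le CV^{-(K-k)/K}.\tag{8}$$

### B.2 Proof of Proposition 1

Let $\Pi$ be the prior, let $\mathcal L(x)$ be the likelihood divided by that of $\mathrm N(0,1)$, and let $Z=\int\mathcal L\,\mathrm d\Pi$. Let $e_j=r^j\sum_kw_kH_j(z_k)$, which is the mean of $\mathrm{He}_j$ under the mixture with parameter $x$. Put $\ell=\ln N$.

We use two properties of the prior. Its density in the rescaled coordinates is comparable to $r^{3K}$ on compact sets. Also, given $\beta$, the $\ln\sigma_k^2$ are independent, with a density that is bounded uniformly in $\beta$.

*Step 1: the normalising constant.* Take the weights and nodes of the $K$-point Gauss-Hermite rule, and let $z_k$ be the pair consisting of the $k$th node and $-1$. This defines a point of $\mathcal M$. There the derivative of $F^0$ with respect to $v$ has full rank, since a non-zero polynomial of degree less than $J$ cannot vanish at $K$ nodes. By homogeneity, both properties persist when all $z_k$ are dilated towards the origin.

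A small neighbourhood of such a point meets $S_{A_1}$ in a set $Y$ with $\Pi(Y)\ge cr^{3K}V$, for any fixed $A_1>0$. By Parseval's identity, the $\chi^2$-divergence of the mixture from $\mathrm N(0,1)$ satisfies
$$N\chi^2=N\sum_{j\ge1}\frac{e_j^2}{j!}\le2A_1^2+\sum_k\sum_{j\ge J}\frac{H_j(z_k)^2}{j!}\qquad\text{on }Y .$$
The sum $\sum_{j\ge1}H_j(\mu,s)^2/j!$ is the divergence of $\mathrm N(\mu,1+s)$ from $\mathrm N(0,1)$, and tends to zero at the origin. So $N\chi^2$ can be made as small as we wish on $Y$.

Now $\mathrm E(\mathcal L-1)^2=(1+\chi^2)^N-1$. Chebyshev's inequality for the $\Pi$-average of $\mathcal L$ over $Y$ gives
$$Z\ge c_\varepsilon r^{3K}V\tag{9}$$
with probability at least $1-\varepsilon/3$.

*Step 2: localisation.* Let $\Omega$ be the set where $\max_k\langle z_k\rangle\le r^{-1/2}$ and $|e_j|\le N^{-1/3}$ for $1\le j\le4J$. We show that $\int_{\Omega^c}\mathcal L\,\mathrm d\Pi=o_P(r^{3K}V)$.

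Let $\mathcal E$ be the event that the empirical distribution function is uniformly within $\ell r^J$ of the standard normal distribution function $\Phi$. Its probability tends to one. Let $\mathcal B$ be the set of parameters whose distribution function is uniformly within $2\ell r^J$ of $\Phi$. By Fubini's theorem and Hoeffding's inequality,
$$\mathrm E\Big[1_{\mathcal E}\int_{\Omega^c}\mathcal L\,\mathrm d\Pi\Big]=\int_{\Omega^c}\mathrm P_x(\mathcal E)\,\mathrm d\Pi\le\Pi(\mathcal B\setminus\Omega)+2e^{-2\ell^2}.$$
It remains to show that $\Pi(\mathcal B\setminus\Omega)=o(r^{3K}V)$. By symmetry we may ignore the ordering of the means. We may also assume that $\max_k|\mu_k|\le\ell$, since the complement has prior mass smaller than any power of $N$. Write $\lessapprox$ for inequality up to a constant times a power of $\ell$.

Call a component *wide* if $\sigma_k>\ell$, *narrow* if $\sigma_k<\ell^{-2}$, and *regular* otherwise. A wide component has mass at least $0.3$ outside $[-\ell,\ell]$, so on $\mathcal B$ its weight is $\lessapprox r^J$.

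Let $G$ be the mixture distribution function with the wide components deleted. Then $\|G-\Phi\|_\infty\lessapprox r^J$. The mass and moments of $G$ and $\Phi$ outside $[-\ell^3,\ell^3]$ are smaller than any power of $N$. Integration by parts on this interval gives
$$\Big|\int f\,\mathrm d(G-\Phi)\Big|\lessapprox r^J\tag{10}$$
for $f=\mathrm{He}_j$ with $j\le4J$, and for $f(y)=\cos\xi y$ with $0\le\xi\le6^K\ell$.

By Dirichlet's approximation theorem, some $\xi\in[\ell,6^K\ell]$ has $\cos\xi\mu_k\ge1/2$ for all $k$. For this $\xi$, (10) gives $\sum w_ke^{-\xi^2\sigma_k^2/2}\lessapprox r^J$, where the sum is over the components that are not wide. So narrow components also have weight $\lessapprox r^J$. Using (10) again,
$$\Big|\sum_{k\text{ regular}}w_kH_j(z_k)\Big|\lessapprox r^{J-j},\qquad1\le j\le4J.\tag{11}$$

Given $\beta$, the $z_k$ are independent, with density $\lessapprox r^3$ on the regular range. By (7) and (8), the part of $\mathcal B$ with exactly $k<K$ regular components has prior mass
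$$\lessapprox r^{3K}V\left(r^{J-3}V^{-1/K}\right)^{K-k}.$$
The bracket is at most $r^{J-6}\le r$, by (2). If all components are regular, (11) shows that a point outside $\Omega$ has some $\langle z_k\rangle>r^{-1/2}$. By (7) and (8), such points have mass $\lessapprox r^{3K}Vr^{\gamma/2}$. This completes the step.

*Step 3: the likelihood on $\Omega$.* Let $\langle(\mu,s)\rangle\le1$ and $|y|\le\ell$. The ratio of the $\mathrm N(\zeta\mu,1+\zeta^2s)$ and $\mathrm N(0,1)$ densities at $y$ is analytic and uniformly bounded on the complex disc $|\zeta|\le1/\ell$. Its Taylor coefficients are $H_j(\mu,s)\mathrm{He}_j(y)/j!$.

On $\Omega$, every component has this form with $\zeta=r^{1/2}$. Cauchy's estimates show that the ratio of the mixture density to the $\mathrm N(0,1)$ density is
$$1+\sum_{j=1}^{4J}e_j\mathrm{He}_j(y)/j!+O\big((r^{1/2}\ell)^{4J+1}\big).$$
Uniformly on $\Omega$ and for $|y|\le\ell$, the sum is $o(1)$ and the remainder is $o(1/N)$. With probability tending to one, all observations satisfy $|y_i|\le\ell$.

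Use $\ln(1+\xi)\le\xi-\xi^2/4$ for small $|\xi|$. Apply the central limit theorem to the sums $\sum_i\mathrm{He}_j(y_i)$, and the law of large numbers to the sums $\sum_i\mathrm{He}_j(y_i)\mathrm{He}_{j'}(y_i)$. With $e=(e_1,\dots,e_{4J})$ and $Q=N\sum_{j=1}^Je_j^2$, we obtain, uniformly on $\Omega$,
$$\ln\mathcal L\le O_P(1)\sqrt N|e|-2cN|e|^2+o(1)\le O_P(1)-cQ .$$

*Step 4: conclusion.* By (9) and Steps 2 and 3, the following holds with probability at least $1-\varepsilon$ for large $N$. The set $\Omega^c$ has posterior mass at most $\varepsilon/3$, and on $\Omega$ the posterior is dominated by the deterministic measure
$$C_\varepsilon V^{-1}e^{-cQ}\,\psi(\ln\beta)\,\mathrm dw\,\mathrm dz\,\mathrm d\ln\beta ,\tag{12}$$
where $\psi$ is the prior density of $\ln\beta$, which is bounded.

Let $Y$ be a set of values of $(z,\ln\beta)$, and let $A_0\ge0$ be an integer. By (7) with $k=K$, the measure (12) gives the set $\{(z,\ln\beta)\in Y,\ Q\ge A_0^2\}$ mass at most
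$$C_\varepsilon\sum_{i>A_0}i^Je^{-c(i-1)^2}\int_Y\Psi\psi .$$
The function $\Psi\psi$ is integrable. At a cost of $\varepsilon/3$ we may therefore assume that $Q\le A_0^2$ for a fixed $A_0$, and that $(z,\ln\beta)$ lies in a fixed compact set on which the means are distinct and $\det[H_j(z_k)]_{j,k<J}\ne0$.

Represent $w$ as $E/\sum_kE_k$, now with $E$ uniform on $\{E\ge0,\ \sum_kE_k\le1\}$. Replace $E_1,\dots,E_{J-1}$ by the variables $\xi_j=\sum_kE_kH_j(z_k)/\eta_j$, $j<J$, which satisfy $|\xi_j|\le A_0$. The Jacobian cancels the factor $V^{-1}$. Under what remains of (12), the vector $(E_J,\dots,E_K,z,\ln\beta)$ therefore has a bounded density on a bounded set, uniformly in $N$.

For $k<J$, let $E_k^0$ be the value of $E_k$ obtained from this vector with $\xi=0$. Then $E_k=E_k^0+O(r)$. By Cramer's rule, $E_k^0$ is a rational function that is not identically zero. For $k\ge J$ put $E_k^0=E_k$.

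The vectors for which some $E_k^0$ vanishes form a null set. So do those for which $x'$, computed with $r=0$, lies in $\mathcal N$. Remove a fixed open set containing both, at a further cost of $\varepsilon/3$. On the compact remainder all $|E_k^0|$ are bounded away from zero. So for large $N$ the constraint $E\ge0$ forces every $E_k^0$ to be positive.

The remaining points $(E^0,z,\ln\beta)$ with $E^0>0$ define, through the coordinates at $r=0$, a compact set $\mathcal C\subset\mathcal M$ on which $x'\notin\mathcal N$. Every retained parameter $x$ is within $o(1)$ of $\mathcal C$, and so lies in $U$ for large $N$. On these parameters $w_K$ is bounded below, and the Jacobian of $x\mapsto(w,z,\ln\beta)$ is bounded. Hence $Q\le A_0^2$ and (12) give $x\in S_A$ and $\pi(x)\le A/V$ for a suitable constant $A$. ∎
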